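\documentclass[]{article}

\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{indentfirst}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\one}{\mathbf 1}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Span}{\operatorname{span}}
\newcommand{\Ran}{\operatorname{Ran}}
\newcommand{\RE}{\operatorname{Re}}
\newcommand{\iu}{\mathrm i}

\begin{document}

\title{Failure of Robust Convergence of the Lie and Strang
Projector-Splitting Integrators for Free Transport at Every CFL Number}
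\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
For the free transport equation, the projector-splitting integrator with
exact subflows conserves the $L^2$ norm at every stepsize. We show that
neither its Lie nor its Strang variant converges robustly with respect to
small singular values, however small the fixed CFL number is. The setting
is a periodic domain, a bounded symmetric velocity set, and an even,
spatially homogeneous equilibrium. For every sufficiently small stepsize
$h$ we construct rank-two initial data within $\exp(-h^{-\alpha})$ of the
equilibrium. The exact solution and the time-continuous low-rank
approximation stay within twice this distance, whereas the numerical
error reaches a constant independent of $h$. We also find the stepsize
restriction that has to replace the CFL condition at rank two. If $N$ is
the largest resolved wave number, the worst-case amplification of
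infinitesimal perturbations of the equilibrium over unit time stays
bounded as $h\to0$ if and only if $h=O(N^{-2})$ for Lie splitting and
$h=O(N^{-3/2})$ for Strang splitting. For radial equilibria in two or
more velocity dimensions, the counterexample extends to every rank
$r\ge2$. The mechanism is a parametric resonance, sustained by the
splitting itself, in the factors that belong to the small singular value.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Consider the free transport equation
\begin{equation}\label{eq:transport}
 \partial_tf+v\,\partial_xf=0,\qquad
 x\in\mathbb T:=\R/2\pi\mathbb Z,\quad |v|\le1.
\end{equation}
Dynamical low-rank approximation \cite{KochLubich2007} treats $f$ as a
matrix with indices $x$ and $v$ and constrains it to have rank $r$. The
projector-splitting integrator \cite{LubichOseledets2014} is a standard
time discretization of the constrained dynamics in kinetic simulations
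\cite{EinkemmerLubich2018,PengMcClarrenFrank2020}. Its main theoretical
support is the error bound $C(\delta+\eps+h)$ of Kieri, Lubich, and Walach
\cite{KieriLubichWalach2016}, in which $\delta$ is the initial error and
$\eps$ measures the failure of the vector field to be tangent. The bound
is \emph{robust}: $C$ does not depend on the retained singular values.
However, $C$ grows exponentially with the Lipschitz constant of the vector
field, which for \eqref{eq:transport} is proportional to the largest
resolved wave number $N$. The bound therefore gives no information when
space and time are refined together.

Grid-independent error bounds have been proved for splittings in which the
stiff part preserves the rank \cite{OstermannPiazzolaWalach2019}, but
$v\partial_x$ does not preserve it. For hyperbolic equations, the analysis
has concentrated on bounds for the $L^2$ norm
\cite{KuschEinkemmerCeruti2023,ZhangHu2025}. Kusch, Einkemmer, and Ceruti
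observe that such a bound would imply convergence for a consistent linear
scheme, and they leave the nonlinear low-rank case open
\cite[Section~2.2]{KuschEinkemmerCeruti2023}. The instability that they
find is caused by numerical diffusion running backward in the S substep.
With a skew-adjoint discretization and exact subflows it is absent, and
the norm is conserved for every $h$. One might then expect robust
convergence, at least under a CFL condition $hN\le\Lambda_0$.

We prove that this expectation is false for every $\Lambda_0>0$, already
at a spatially homogeneous equilibrium that is even in $v$. For both the
Lie and the Strang method at rank two, there are perturbations smaller
than every power of $h$ that produce an error bounded below independently
of $h$ (Theorem~\ref{thm:main}). The time-continuous low-rank
approximation of the same data is accurate, so the error is due to the
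splitting. Theorem~\ref{thm:sharp} shows that, at rank two, the
amplification of infinitesimal perturbations is governed by $hN^2$ for the
Lie method and by $h^2N^3$ for the Strang method, with exponential upper
and lower bounds. Corollary~\ref{cor:variants} carries the counterexample
over to bounded collision operators, central differences, Runge--Kutta
substeps of higher order than the splitting, and, in two or more velocity
dimensions, higher ranks. These are worst-case results, and the initial
data depend on $h$. We make no claim about typical perturbations or about
dissipative spatial discretizations.

The closest earlier result is Zhang's counterexample to robust second
order for the Strang method \cite{Zhang2026}. There, a forcing designed
for each stepsize rotates the factors of a small singular value in a
nonlinear $3\times3$ equation. The resulting error is at least of size
$h^2\sqrt{\log(1/h)}$, and first-order convergence is unaffected. We take
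two ideas from that paper: to divide the small scale out of the factor
equations, and to repeat a periodic cycle of the limiting factors. For
linear transport, Einkemmer and Mangott \cite{EinkemmerMangott2026} have
shown that exact rank deficiency destroys the time reversibility of the
integrator. The iterates in our counterexample have full rank, so no
choice of basis enters.

Equation \eqref{eq:transport} is fixed, linear, and unforced, so the cycle
has to sustain itself. Near the equilibrium, the K substep is a wave
equation for two spatial factors. The S and L substeps together multiply
one of these factors by a number close to one, which depends on the wave.
For a suitable superposition of four Fourier modes, this multiplier is
periodic and amplifies all four modes by the same factor. The norm that
they gain is taken from the equilibrium, which is why norm conservation
does not detect the instability.

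Section~\ref{sec:method} fixes the setting and the two methods.
Section~\ref{sec:construction} introduces the initial data and states the
results. Section~\ref{sec:block} constructs the amplifying cycle by
averaging, and Section~\ref{sec:accumulation} follows it to finite
amplitude by the Lyapunov--Perron method. Both tools are classical (see
\cite{SandersVerhulstMurdock2007} for the first), and we prove the
versions that we use. Section~\ref{sec:upper} contains the upper bounds.

\section{Assumptions and the exact Lie and Strang steps}
\label{sec:method}

Let $\varpi$ be a finite measure on the closed unit ball of $\R^{d_v}$,
$d_v\ge1$, and let $v$ denote the first velocity component. We assume that
$\varpi$ is invariant under $v\mapsto-v$. The words \emph{even} and
\emph{odd}, for functions of the velocity, refer to this reflection. Put
$\mathcal V:=L^2(\varpi;\R)$ and fix $\phi,\phi_1,\phi_2\in\mathcal V$ with
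\begin{equation}\label{eq:assumption}
\begin{gathered}
 \phi\text{ even},\qquad\norm\phi=1,\qquad\kappa:=\norm{v\phi}>0,
 \qquad\phi_1:=v\phi/\kappa,\\
 \phi_2\text{ odd},\qquad\norm{\phi_2}=1,\qquad\phi_2\perp\phi_1 .
\end{gathered}
\end{equation}
Examples are a constant or a truncated Maxwellian $\phi$ on $[-1,1]$, or
on any symmetric velocity grid with at least two positive nodes.

Let $\mathcal X_N$ be the space of real trigonometric polynomials of
degree at most $N$, with the inner product of $L^2(dx/2\pi)$, and let
$\mathcal H_N:=\mathcal X_N\otimes\mathcal V$. We use matrix notation, so
that $uw^\top$ is the function $u(x)w(v)$, and $\norm\cdot$ is the $L^2$
norm. The operator $F:=-v\partial_x$ is skew-adjoint on $\mathcal H_N$ and
has norm at most $N$. The equilibrium is
\[
 A_*:=\one\phi^\top,\qquad FA_*=0 .
\]
The exact solution with initial value $Y^0$ is $A(t):=e^{tF}Y^0$. It
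satisfies $\norm{A(t)-A_*}=\norm{Y^0-A_*}$.

For $Y$ of rank $r$, let $Q$ and $P$ be the orthogonal projectors onto its
spatial and velocity factor spaces. Write $Q^\perp:=I-Q$ and
$P^\perp:=I-P$. The time-continuous low-rank approximation solves
\begin{equation}\label{eq:dlra}
 \dot Y=(FY)P-Q(FY)P+QFY=FY-Q^\perp(FY)P^\perp .
\end{equation}
One step of the projector-splitting integrator solves the following
equations exactly, each from the end value of the previous one:
\begin{equation}\label{eq:substeps}
\begin{array}{c|l|c|c}
\text{substep}&\text{equation}&\text{duration, Lie}&\text{duration, Strang}\\
\hline
K_1&\dot X=(FX)P_0&h&h/2\\
S_1&\dot X=-Q(FX)P_0&h&h/2\\
L&\dot X=QFX&h&h\\
S_2&\dot X=-Q(FX)P_1&0&h/2\\
K_2&\dot X=(FX)P_1&0&h/2
\end{array}
\end{equation}
Here $P_0$ is the velocity projector of the starting value, $Q$ is the
spatial projector after $K_1$, and $P_1$ is the velocity projector after
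$L$. We write $Y^n$ for the iterates and $t_n:=nh$. Throughout,
\[
 p:=1\text{ for the Lie method},\qquad p:=2\text{ for the Strang method}.
\]
Each substep conserves $\norm X$. A step is \emph{rank-admissible} if $X$
has rank $r$ at both ends of every substep, in which case the projectors
are unique. If the rank is smaller, we allow any rank-$r$ orthogonal
projector in $\mathcal X_N$ or $\mathcal V$ that fixes the current $X$.
The upper bounds below hold for all such choices, and the lower bounds use
only rank-admissible steps.

If $QX=X$ and $X'P=X'$, then
\begin{equation}\label{eq:normal}
\begin{gathered}
 \norm{Q^\perp\one}\le\norm{X-A_*},\qquad
 \norm{P^\perp\phi}\le\norm{X'-A_*},\\
 \norm{Q^\perp A_*P^\perp}=\norm{Q^\perp\one}\,\norm{P^\perp\phi}.
\end{gathered}
\end{equation}

We measure the stability of the equilibrium by the amplification factor
\begin{equation}\label{eq:amplification}
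 \mathcal A_r(h,N):=\limsup_{\delta\to0^+}\ \frac1\delta\,
 \sup\ \max_{t_n\le1}\norm{Y^n-A_*},
\end{equation}
where the supremum is over all runs of the rank-$r$ method with
$Y^0\in\mathcal H_N$, $\rank Y^0\le r$, and $\norm{Y^0-A_*}\le\delta$. For
the exact flow, the corresponding number is one.

\section{The counterexample family}
\label{sec:construction}

Fix integers $0<k_0<k_1<k_2<k_3\le N$. For $a,g\in\R^4$, put
\[
 a_{\cos}:=\sqrt2\sum_{j=0}^3a_j\cos k_jx,\qquad
 g_{\sin}:=\sqrt2\sum_{j=0}^3g_j\sin k_jx,\qquad
 z:=g+\iu a\in\CC^4 .
\]
The family consists of the matrices
\begin{equation}\label{eq:family}
 Y=\sigma\bigl[(\one+\rho\,a_{\cos})\psi^\top+\rho\,g_{\sin}w^\top\bigr],
\end{equation}
where $\sigma,\rho>0$, $\psi$ is an even unit vector, and $w$ is an odd
unit vector. The rank is two if and only if $g\ne0$. Since
$\norm Y^2=\sigma^2(1+\rho^2|z|^2)$ and $|\ip Y{A_*}|\le\sigma$, the
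distance from $A_*$ to the line through $Y$ gives
\begin{equation}\label{eq:distance}
 \norm{Y-A_*}\ge\frac{\rho|z|}{\sqrt{1+\rho^2|z|^2}} .
\end{equation}
Our initial values have $\sigma=1$ and $\psi=\phi$, and then
$\norm{Y-A_*}=\rho|z|$.

\begin{theorem}[Main result]
\label{thm:main}
Assume \eqref{eq:assumption}, and let $p\in\{1,2\}$ and $\Lambda_0>0$.
There are $c,\alpha,h_0>0$ with the following property. For every
$0<h\le h_0$ and $N:=\lfloor\Lambda_0/h\rfloor$, there is a rank-two
initial value $Y^0\in\mathcal X_N\otimes\Span\{\phi,\phi_1,\phi_2\}$ with
\begin{equation}\label{eq:small-data}
 \delta:=\norm{Y^0-A_*}\le\exp(-h^{-\alpha})
\end{equation}
and an index $n$ with $t_n\le h^{1/2}$ such that the first $n$ steps of
the rank-two method are rank-admissible and
\begin{equation}\label{eq:large-error}
 \norm{Y^n-A(t_n)}\ge c .
\end{equation}
The solution $Y(t)$ of \eqref{eq:dlra} with the same initial value has
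rank two on $[0,1]$ and satisfies $\norm{Y(t)-A_*}\le2\delta$ there.
\end{theorem}

The iterates contain only the wave numbers $0,k_0,\dots,k_3$. They are
therefore the same for every larger $N$, and also without spatial
discretization. If $\phi$ and $\phi_2$ are smooth, every Sobolev norm of
$Y^0-A_*$ is smaller than every power of $h$. The same is true of
$\norm{FA(t)}$ and $\norm{FY(t)}$, and hence of the tangency defect along
$Y(t)$. Thus no error bound that depends only on these quantities and $h$,
and vanishes with them, can hold under a CFL condition.

\begin{theorem}[Sharp stepsize restriction]
\label{thm:sharp}
Assume \eqref{eq:assumption}.
\begin{enumerate}
\item[(a)] There is an absolute constant $C$ such that, for $hN\le1$,
\begin{align*}
 \mathcal A_r(h,N)&\le\exp(ChN^2)&&\text{for both methods and every }r,\\
 \mathcal A_2(h,N)&\le3\exp(Ch^2N^3)&&\text{for the Strang method}.
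\end{align*}
\item[(b)] There are $c,\Theta_0>0$ such that, for each
$\Theta\ge\Theta_0$ and all sufficiently small $h$, depending on $\Theta$,
\[
 h^pN^{p+1}\ge\Theta\quad\Longrightarrow\quad
 \mathcal A_2(h,N)\ge\exp(c\,\Theta).
\]
\end{enumerate}
Consequently, along any sequence of pairs $(h,N)$ with $h\to0$,
$\mathcal A_2(h,N)$ is bounded if and only if $h^pN^{p+1}$ is bounded.
\end{theorem}

\begin{corollary}[Variants]
\label{cor:variants}
For every $\Lambda_0>0$ and all sufficiently small $h$, a rank-admissible
run satisfying \eqref{eq:small-data} and \eqref{eq:large-error} with
$t_n\le h^{1/2}$ also exists after any one of the following changes.
\begin{enumerate}
\item[(i)] $F$ is replaced by $F+\mathcal C$, where $\mathcal C$ is a fixed
bounded operator on $\mathcal V$ that preserves parity and satisfies
$\mathcal C\phi=0$.
\item[(ii)] $\partial_x$ is replaced by the central difference on a uniform
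periodic grid with $\Delta x\le h/\Lambda_0$.
\item[(iii)] Each substep is replaced by one step of a fixed Runge--Kutta
method of order at least $p+1$.
\item[(iv)] The rank is any fixed $r\ge2$, where $d_v\ge2$, $\varpi$ is the
uniform measure on the unit ball or sphere, and $\phi$ is radial.
\end{enumerate}
In case \textup{(iv)}, Theorem~\ref{thm:sharp}\textup{(b)} also holds for
$\mathcal A_r$.
\end{corollary}

In case (iv), the restriction $h=O(N^{-2})$ for the Lie method is thus
sharp at every rank $r\ge2$. For the Strang method at ranks $r>2$, our
results leave a gap between $N^{-2}$ and $N^{-3/2}$.

We now write the method in the variables of \eqref{eq:family}. Measure
time in units of $h$ and set
\begin{equation}\label{eq:omega}
 \omega_j:=\kappa hk_j,\qquad j=0,1,2,3 .
\end{equation}

\begin{proposition}[Desingularized step]
\label{prop:desingularized}
In a K substep that starts from \eqref{eq:family}, the quantities
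$\sigma,\rho,\psi,w$ are constant and
\begin{equation}\label{eq:K}
 \dot z_j=-\iu\,\omega_j\kappa^{-1}\ip{v\psi}w\,z_j .
\end{equation}
With the values after $K_1$, put $u:=g/|g|$ and
$b:=\sum_j\omega_ja_ju_j$. In the S and L substeps,
\[
 X=\sigma\bigl[(\one+\rho\,a_{\cos})\Psi^\top+\rho\,u_{\sin}y^\top\bigr]
\]
with $\Psi$ even and $y$ odd, starting from $\Psi=\psi$ and $y=|g|w$. The
L substep is
\begin{equation}\label{eq:L}
 \dot y=\frac b\kappa\,v\Psi,\qquad
 \dot\Psi=-\frac{\rho^2}{1+\rho^2|a|^2}\,\frac b\kappa\,vy .
\end{equation}
An S substep is obtained by applying $-P$ to both right-hand sides, where
$P$ projects onto the span of its starting values $\Psi$ and $y$.
Afterwards, the form \eqref{eq:family} is restored by
\begin{equation}\label{eq:restore}
 \psi\leftarrow\frac\Psi{\norm\Psi},\qquad
 w\leftarrow\frac y{\norm y},\qquad
 g\leftarrow\frac{\norm y}{\norm\Psi}\,u,\qquad
 \sigma\leftarrow\sigma\norm\Psi .
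\end{equation}
These formulas hold, and the step is rank-admissible, provided that $g$,
$y$, and $\Psi$ are nonzero at both ends of their substeps.
\end{proposition}

\begin{proof}
Let $ka$ denote the vector $(k_ja_j)_j$. Then
\[
 FY=\sigma\rho\bigl[(ka)_{\sin}(v\psi)^\top-(kg)_{\cos}(vw)^\top\bigr].
\]
By parity, the projector onto $\Span\{\psi,w\}$ maps $v\psi$ to
$\ip{v\psi}ww$ and $vw$ to $\ip{v\psi}w\psi$. This gives \eqref{eq:K}. The
range of $Q$ is spanned by the orthogonal functions $\one+\rho a_{\cos}$
and $u_{\sin}$, so
\[
 Q(ka)_{\sin}=\frac b{\kappa h}\,u_{\sin},\qquad
 Q(ku)_{\cos}=\frac b{\kappa h}\,\frac\rho{1+\rho^2|a|^2}\,
 (\one+\rho a_{\cos}).
\]
This gives \eqref{eq:L} and the S equations. The two terms of $X$ have
orthogonal spatial factors and orthogonal velocity factors, so $X$ has
rank two when both are nonzero.
\end{proof}

We call a step \emph{regular} if the proviso in
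Proposition~\ref{prop:desingularized} holds. Formulas
\eqref{eq:K}--\eqref{eq:restore} also make sense for $\rho=0$ and for
arbitrary $\omega\in\R^4$. Near a regular step, they define the new value
of $(z,\psi,w)$ as a smooth function of $(z,\psi,w,\rho^2,\omega)$. In
particular, they depend on $h$ only through $\omega$.

\section{The growth over one block}
\label{sec:block}

In this section $\rho=0$ and $\psi=\phi$. Then $\Psi=\phi$ throughout, and
we may take
\[
 w=\cos\theta\,\phi_1+\sin\theta\,\phi_2 .
\]
Substeps of duration $t$, in units of $h$, become
\begin{equation}\label{eq:limit}
 K:\ z_j\mapsto e^{-\iu t\omega_j\cos\theta}z_j,\qquad
 S:\ y\mapsto y-tb\cos\theta\,w,\qquad
 L:\ y\mapsto y+tb\,\phi_1,
\end{equation}
where $w$ and $\theta$ are updated after $L$. We call the resulting map on
$(z,\theta)$ the \emph{limit step}. Its S and L substeps leave $a$
unchanged and multiply $g$ by a scalar $m$.

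For a small parameter $\lambda>0$ and $\nu\in\R^4$, choose
\begin{equation}\label{eq:detuning}
 \omega_j=j\lambda+\lambda^{p+1}\nu_j,\qquad j=0,1,2,3 .
\end{equation}
We describe the state by a phase $\tau\in\R$ and slow variables
$J=(I,s)\in\CC^4\times\R$:
\[
 z_j=I_je^{-\iu j\tau},\qquad g=\RE z,\qquad\gamma:=|g|,\qquad
 \theta=\arcsin(s/\gamma).
\]
Here $J$ ranges over the open cone
$\mathcal D:=\{(I,s):0<s<\min_\tau\gamma(I,\tau)\}$. Primes on $\gamma$
denote $\tau$-derivatives at fixed $I$, and $\av\cdot$ denotes the mean
over $\tau\in[0,2\pi]$ at fixed $J$. A superscript $+$ marks the value
after one step. We advance the phase by $\Delta\tau:=\lambda\cos\theta$ if
$p=1$, and by $\Delta\tau:=\frac\lambda2(\cos\theta+\cos\theta^+)$ if
$p=2$.

\begin{lemma}[One limit step]
\label{lem:one-step}
Let $(J,\nu)$ range over a compact subset of $\mathcal D\times\R^4$. For
small $\lambda$ and all $\tau$, the limit step is regular and, uniformly,
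\begin{equation}\label{eq:slow}
 \Delta\tau=\lambda\cos\theta+O(\lambda^2),\qquad
 J^+=J+\lambda^p\Delta\tau\,V(J,\tau)+O(\lambda^{p+2}).
\end{equation}
The components of $V$ are
\begin{equation}\label{eq:V}
 V_j=-\iu\nu_jI_j+\eta\,g_je^{\iu j\tau},\qquad V_s=\chi s,
\end{equation}
where $\eta$ and $\chi$ are smooth, $2\pi$-periodic in $\tau$, and
homogeneous of degree zero in $J$. Moreover,
\begin{equation}\label{eq:eta}
 \eta=\frac{\sin^2\theta}{2\cos\theta}\Bigl(\frac{\gamma'}\gamma\Bigr)^2
 \quad(p=1),\qquad
 \eta=\frac{\sin^2\theta}4\Bigl(\frac{\gamma'}\gamma\Bigr)^3\quad(p=2),
\end{equation}
and
\begin{equation}\label{eq:chi-mean}
 \av\chi=\av{\eta\Bigl(2-\frac{\gamma^2}{(2p-1)s^2}\Bigr)} .
\end{equation}
\end{lemma}

\begin{proof}
Every substep changes the state by $O(\lambda)$. This gives regularity and
the formula for $\Delta\tau$. The K substeps rotate $z_j$ through the
total angle $-(j+\lambda^p\nu_j)\Delta\tau$, and the other substeps add
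$(m-1)g$ to $z$. It therefore suffices to show that
\[
 m=1+\lambda^p\Delta\tau\,\eta+O(\lambda^{p+2}),\qquad
 s^+=s\,(1+\lambda^p\Delta\tau\,\chi)+O(\lambda^{p+2}).
\]
Let $\check z$ be the value after $K_1$, and let $\Gamma(t)$ be the length
of the vector $(\RE(e^{-\iu t\omega_j}\check z_j))_j$. Then
\[
 \Gamma'(0)=b,\qquad
 \Gamma^{(i)}(0)=\lambda^i\gamma^{(i)}+O(\lambda^{i+1}).
\]
Note also that the L substep preserves $\ip y{\phi_2}$.

\emph{Lie method.} The S and L substeps map $y=\Gamma(0)w$ to
$y+b(\phi_1-\cos\theta\,w)$. The increment is orthogonal to $y$ and has
length $|b|\sin\theta$. Hence $m^2=1+b^2\sin^2\theta/\Gamma(0)^2$, which
gives $\eta$. Furthermore,
\[
 s=\sin\theta\,\Gamma(-\cos\theta),\qquad
 s^+=\sin\theta\,\bigl(\Gamma(0)-\cos\theta\,\Gamma'(0)\bigr).
\]
Taylor's formula gives $\chi=-\frac12\cos\theta\,\gamma''/\gamma$. At fixed
$s$, we have
$\partial_\gamma(\cos\theta/\gamma)=(2\sin^2\theta-1)/(\gamma^2\cos\theta)$.
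Integration by parts yields
\[
 \av\chi=\av{\frac{2\sin^2\theta-1}{2\cos\theta}
 \Bigl(\frac{\gamma'}\gamma\Bigr)^2},
\]
which is \eqref{eq:chi-mean}.

\emph{Strang method.} The L substep increases $\norm y$ by
$b\cos\theta+O(\lambda^2)$, so
\begin{equation}\label{eq:sin}
 \sin\theta^+=\sin\theta\,(1-\Delta\tau\,\gamma'/\gamma)+O(\lambda^2).
\end{equation}
The value of $y$ in the middle of $L$ can be computed from either side:
\[
 \Gamma(0)w+\tfrac b2(\phi_1-\cos\theta\,w)
 =m\Gamma(0)w^+-\tfrac b2(\phi_1-\cos\theta^+w^+).
\]
Both sums are orthogonal. Hence
\[
 m^2=1+\frac{b^2}{4\Gamma(0)^2}\,(\sin^2\theta-\sin^2\theta^+),
\]
and \eqref{eq:sin} gives $\eta$. Define $\widehat\Gamma$ like $\Gamma$,
using the value of $z$ before $K_2$. Then $\widehat\Gamma'(0)=b$, because
$a$ and $u$ are unchanged. Since $m=1+O(\lambda^3)$, the second and third
derivatives of $\widehat\Gamma$ and $\Gamma$ differ by $O(\lambda^5)$. We
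have
\[
 s=\sin\theta\,\Gamma(-\tfrac12\cos\theta),\qquad
 s^+=\sin\theta^+\,\widehat\Gamma(\tfrac12\cos\theta^+),
\]
and the conservation of $\ip y{\phi_2}$ in $L$ reads
\[
 \sin\theta\,\bigl(\Gamma(0)-\tfrac12\cos\theta\,\Gamma'(0)\bigr)
 =\sin\theta^+\bigl(\widehat\Gamma(0)
 +\tfrac12\cos\theta^+\widehat\Gamma'(0)\bigr).
\]
Taylor's formula therefore gives
\[
 s^+-s=\frac{\lambda^2\gamma''}8
 \bigl(\sin\theta^+\cos^2\theta^+-\sin\theta\cos^2\theta\bigr)
 +\frac{\lambda^3\gamma'''}{24}\sin\theta\cos^3\theta+O(\lambda^4).
\]
Put $G:=\cos^2\theta/\gamma=\gamma^{-1}-s^2\gamma^{-3}$. By \eqref{eq:sin},
\[
 \chi=\tfrac18G_\gamma\gamma'\gamma''+\tfrac1{24}G\gamma''' .
\]
Two integrations by parts give
\[
 \av\chi=\tfrac1{12}\av{G_\gamma\gamma'\gamma''}
 =-\tfrac1{24}\av{G_{\gamma\gamma}(\gamma')^3}
 =\av{\frac{6\sin^2\theta-1}{12}\Bigl(\frac{\gamma'}\gamma\Bigr)^3},
\]
which is again \eqref{eq:chi-mean}.
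\end{proof}

The averaged field $\av V$ is homogeneous of degree one in $J$. We next
find a ray along which it points outward.

\begin{lemma}[An expanding ray]
\label{lem:ray}
There are $J\in\mathcal D$, $\nu\in\R^4$, and $\beta>0$ such that
\begin{equation}\label{eq:ray}
 \av V=\beta J,\qquad\nu_0>0,\qquad
 (\nu_0,\ \nu_2-2\nu_1,\ \nu_3-3\nu_1)\in\mathbb Q^3 .
\end{equation}
The triple $(J,\nu,\beta)$ belongs to a smooth nine-parameter family, and
at this triple the derivative of $\av V-\beta J\in\CC^4\times\R$ with
respect to the parameters is invertible.
\end{lemma}

\begin{proof}
For $\eps>0$, $R\in(0,\infty)^3$, and phases
$\varphi=(0,\varphi_2,\varphi_3)$, take
\[
 I_0=1+\iu a_0,\qquad
 I_j=\sqrt{2\eps R_j/j}\;e^{\iu(\pi/4-\varphi_j/2)},\quad j=1,2,3 .
\]
With $\vartheta_j:=2j\tau+\varphi_j$ and
$D:=\sum_{j=1}^3R_j\cos\vartheta_j$, we obtain
\[
 \gamma^2=1+\eps\sum_{j=1}^3\frac{R_j}j(1+\sin\vartheta_j),\qquad
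 \frac{\gamma'}\gamma=\frac{\eps D}{\gamma^2}.
\]
In particular, $J\in\mathcal D$ for $0<s<1$, and $\eta$ does not depend on
$a_0$ or $\nu$. For $j=1,2,3$, the identity
$g_j/z_j=\frac12(1+\sin\vartheta_j-\iu\cos\vartheta_j)$ gives
\[
 \av{V_j}/I_j=\tfrac12\av{\eta(1+\sin\vartheta_j)}
 -\iu\bigl(\nu_j+\tfrac12\av{\eta\cos\vartheta_j}\bigr).
\]
Write $\beta=\frac12(1+\xi)\av\eta$. The nine parameters are
$(\xi,\varphi_2,\varphi_3,s)$, $(\nu_1,\nu_2,\nu_3)$, and $(\nu_0,a_0)$. If
$\av\eta\ne0$, the equation $\av V=\beta J$ is the triangular system
\begin{gather}
 \frac{\av{\eta\sin\vartheta_j}}{\av\eta}=\xi\quad(j=1,2,3),\qquad
 \frac{\av\chi}{\av\eta}=\frac{1+\xi}2,\label{eq:ray1}\\
 \nu_j=-\tfrac12\av{\eta\cos\vartheta_j}\quad(j=1,2,3),\label{eq:ray2}\\
 \nu_0a_0+\av\eta=\beta,\qquad\nu_0+\beta a_0=0 .\label{eq:ray3}
\end{gather}

We first solve \eqref{eq:ray1}. By \eqref{eq:eta}, $\eps^{-p-1}\eta$
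extends smoothly to $\eps=0$, where it equals $D^{p+1}$ times a positive
function of $s$. At $\varphi=0$, we have $\av{D^2}>0$ and
$\av{D^3}\ge\frac34R_1^2R_2>0$. Thus, near $\varphi=0$, the system
\eqref{eq:ray1} extends smoothly to $\eps=0$, where it reads
\[
 \av{D^{p+1}\sin\vartheta_j}=\xi\av{D^{p+1}},\qquad
 2-\frac1{(2p-1)s^2}=\frac{1+\xi}2 .
\]
For $\varphi=0$ the function $D$ is even in $\tau$, so a solution is
\[
 \xi=0,\qquad\varphi=0,\qquad s^2=\frac2{3(2p-1)}<1 .
\]
To see that it is nondegenerate, let all three phases vary and expand
\[
 \av{D^{p+2}}=\sum_{n\in\mathbb Z^3,\ n_1+2n_2+3n_3=0}c_n\cos(n\cdot\varphi),
 \qquad c_n\ge0 .
\]
For $p=1$, the coefficients with $n=(2,-1,0)$ and $n=(1,1,-1)$ are
positive. For $p=2$, those with $n=(3,0,-1)$ and $n=(1,-2,1)$ are
positive. In both cases, the symmetric matrix $H:=\sum_nc_nnn^\top$ has
kernel $\Span\{(1,2,3)\}$. Since
$\partial_{\varphi_j}\av{D^{p+2}}=-(p+2)R_j\av{D^{p+1}\sin\vartheta_j}$,
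the first three equations linearize to
\[
 H\dot\varphi=(p+2)\av{D^{p+1}}\,\dot\xi\,R .
\]
The inner product with $(1,2,3)$ gives $\dot\xi=0$. Then $\dot\varphi=0$,
because $\dot\varphi_1=0$, and the fourth equation gives $\dot s=0$. By
the implicit function theorem, \eqref{eq:ray1} has a nondegenerate
solution that is smooth in $(\eps,R)$ near $\eps=0$ and any given $R$. For
small $\eps>0$ it satisfies $|\xi|<1$ and $\av\eta>0$, so that
$0<\beta<\av\eta$.

Equation \eqref{eq:ray2} now defines $\nu_1,\nu_2,\nu_3$, and
\eqref{eq:ray3} is solved by
\[
 \nu_0=\tfrac12\sqrt{1-\xi^2}\,\av\eta>0,\qquad a_0=-\nu_0/\beta .
\]
The Jacobian determinant of \eqref{eq:ray3} in $(\nu_0,a_0)$ is
$-2\nu_0\ne0$. Hence the full system is nondegenerate.

It remains to choose $R$. Up to a positive constant, the vector
$\eps^{-p-1}(\nu_0,2\nu_1-\nu_2,3\nu_1-\nu_3)$ converges as $\eps\to0$,
locally in $C^1$ with respect to $R$, to the polynomial map
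\[
 R\mapsto\av{D^{p+1}\,\bigl(1,\ \cos\vartheta_2-2\cos\vartheta_1,\
 \cos\vartheta_3-3\cos\vartheta_1\bigr)}\Big|_{\varphi=0}.
\]
At $R=(1,0,0)$, the Jacobian matrix of this map is
\[
 \frac12\begin{pmatrix}2&0&0\\1&-2&1\\0&-2&0\end{pmatrix}\quad(p=1),\qquad
 \frac38\begin{pmatrix}0&2&0\\-6&2&-2\\-8&0&-1\end{pmatrix}\quad(p=2).
\]
Both matrices are invertible. The Jacobian determinant is therefore a
nonzero polynomial, and it is nonzero at some $R\in(0,\infty)^3$. Near this
point and for fixed small $\eps>0$, the map
$R\mapsto(\nu_0,\nu_2-2\nu_1,\nu_3-3\nu_1)$ is open. It thus takes a
rational value.
\end{proof}

\begin{proposition}[An expanding block]
\label{prop:block}
For every $\Lambda_0>0$ there are an integer $M$, a number $\mu>1$,
frequencies
\[
 0<\omega_0^*<\omega_1^*<\omega_2^*<\omega_3^*<\kappa\Lambda_0,
\]
and a state $(z^*,\theta^*)$ with $0<\theta^*<\pi/2$ such that $M$ limit
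steps from $(z^*,\theta^*)$ are regular and end at $(\mu z^*,\theta^*)$.
\end{proposition}

\begin{proof}
Let $(J,\nu,\beta)$ range over the nine-parameter family, near the
solution of \eqref{eq:ray}. Introduce a tenth parameter $\ell>0$, put
$\lambda=\ell/M$, and take $M$ steps from $J_0=J$, $\tau_0=0$. By
\eqref{eq:slow}, $J_n=J+O(\lambda^p)$ for $n\le M$. As $M\to\infty$, the
convergence of Euler's method and of Riemann sums gives
\[
 \tau_M\to\tau_\infty,\qquad
 \lambda^{-p}(J_M-J)\to\int_0^{\tau_\infty}V(J,\tau)\,d\tau,
 \qquad\text{where }\int_0^{\tau_\infty}\frac{d\tau}{\cos\theta}=\ell .
\]
The convergence is locally uniform in the ten parameters. Hence the
continuous maps
\[
 \mathcal G_M:=\bigl(\lambda^{-p}(J_M-J)-2\pi\beta J,\ \tau_M-2\pi\bigr)
\]
converge locally uniformly to a smooth map $\mathcal G$. We may use
$\tau_\infty$ as a coordinate in place of $\ell$. On $\tau_\infty=2\pi$,
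the first component of $\mathcal G$ is $2\pi(\av V-\beta J)$, so
$\mathcal G$ has a nondegenerate zero by Lemma~\ref{lem:ray}. By the
stability of the Brouwer degree, $\mathcal G_M$ has zeros for large $M$
that converge to this one. At such a zero,
\[
 \tau_M=2\pi,\qquad J_M=\mu J,\qquad\mu:=1+2\pi\beta\lambda^p>1 .
\]
Thus $z$ is multiplied by $\mu$, and $\theta$ returns to its initial
value. Since $\nu_0>0$ and $\lambda\to0$, the frequencies
\eqref{eq:detuning} satisfy the stated inequalities for large $M$.
\end{proof}

\section{From one block to the global error}
\label{sec:accumulation}

Fix the block of Proposition~\ref{prop:block} and put
$w^*:=\cos\theta^*\phi_1+\sin\theta^*\phi_2$. An actual run differs from
this block in two ways: $\rho$ is positive, and the wave numbers are
integers. We take
\begin{equation}\label{eq:rounding}
 k_j:=\lfloor\omega_j^*/(\kappa h)\rfloor .
\end{equation}
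For small $h$, this gives $0<k_0<\dots<k_3\le\lfloor\Lambda_0/h\rfloor$ and
$|\omega-\omega^*|\le2h$.

The substitution $(\rho,z)\mapsto(\mu\rho,z/\mu)$ does not change the
matrix \eqref{eq:family}. Let $\mathcal R$ be the map on $(z,\psi,w)$ that
performs $M$ steps with parameters $(\rho,\omega)$ and then divides $z$ by
$\mu$. We write it in the chart
\[
 \zeta=(\zeta_z,\zeta_\psi,\zeta_w)\longmapsto
 \Bigl(z^*+\zeta_z,\ \frac{\phi+\zeta_\psi}{\norm{\phi+\zeta_\psi}},\
 \frac{w^*+\zeta_w}{\norm{w^*+\zeta_w}}\Bigr),
\]
where $\zeta_\psi\perp\phi$ is even and $\zeta_w\perp w^*$ is odd. Near
$(\zeta,\rho,\omega)=(0,0,\omega^*)$, all $M$ steps are regular and
$\mathcal R$ is smooth in $(\zeta,\rho^2,\omega)$, with
$\mathcal R(0,0,\omega^*)=0$. Consecutive blocks of a run are described by
\begin{equation}\label{eq:recursion}
 \zeta_{l+1}=\mathcal R(\zeta_l,\rho_l,\omega),\qquad\rho_{l+1}=\mu\rho_l .
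\end{equation}
We have no information on the stability of the fixed point $\zeta=0$, and
the next result does not need any.

\begin{proposition}[Persistence over many blocks]
\label{prop:persistence}
There is $\alpha\in(0,1/8]$ such that the following holds for every
sufficiently small $\rho_*>0$ and all sufficiently small $h$, depending on
$\rho_*$. Let $|\omega-\omega^*|\le2h$, $l_*:=\lceil h^{-2\alpha}\rceil$,
and $\rho_l:=\rho_*\mu^{l-l_*}$. Then \eqref{eq:recursion} has a solution
with $\norm{\zeta_l}\le2\rho_*$ for $0\le l\le l_*$, whose initial state
has $\psi=\phi$ and $w\in\Span\{\phi_1,\phi_2\}$.
\end{proposition}

\begin{proof}
Let $T:=D_\zeta\mathcal R(0,0,\omega^*)$. For $\rho=0$, the equations of
Proposition~\ref{prop:desingularized} leave $\psi$ unchanged and keep $w$
in the plane spanned by $v\psi$ and the initial $w$. The block thus maps
$w$ to $f_1w+f_2v\psi$. Since $w^*$ and $v\phi$ are linearly independent,
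the scalars $f_1,f_2$ are smooth functions of $\zeta$, with $f_1=1$ and
$f_2=0$ at $\zeta=0$. Differentiation gives
\begin{equation}\label{eq:range}
 \Ran(T-I)\subset\CC^4\times\{0\}\times\Span\{\phi_1,\phi_2\}.
\end{equation}
In particular, $T-I$ has finite rank, so $T$ satisfies a polynomial
equation. Let $\Pi_u$ be the spectral projector for the eigenvalues of
modulus greater than one, and let $\Pi_c:=I-\Pi_u$. There are an integer
$q\ge0$ and a number $\mu_1\in(1,\mu]$ such that
\[
 \norm{T^l\Pi_c}\le C(1+l)^q,\qquad\norm{T^{-l}\Pi_u}\le C\mu_1^{-l},
 \qquad l\ge0,
\]
where the inverse is taken on $\Ran\Pi_u$. Set $\alpha:=1/(8q+8)$.

Put $\mathcal N_l:=\mathcal R(\zeta_l,\rho_l,\omega)-T\zeta_l$. Every
solution of
\begin{equation}\label{eq:perron}
 \zeta_l=\sum_{0\le i<l}T^{l-1-i}\Pi_c\,\mathcal N_i
 -\sum_{l\le i<l_*}T^{l-1-i}\Pi_u\,\mathcal N_i,\qquad0\le l\le l_*,
\end{equation}
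solves \eqref{eq:recursion}. Define $r_l:=\rho_*\mu_1^{l-l_*}\ge\rho_l$ and
$W_l:=r_l+h^{1/2}$, and consider sequences with $\norm{\zeta_l}\le W_l$. By
Taylor's formula, $\norm{\mathcal N_i}\le CW_i^2$, and $\mathcal N_i$ has
Lipschitz constant at most $CW_i$ in $\zeta_i$. Using
$W_i^2\le2r_i^2+2h$ and $\mu_1^{l-i}r_i=r_l$, we find
\begin{align*}
 \sum_{0\le i<l}(l-i)^qW_i^2+\sum_{l\le i<l_*}\mu_1^{l-i}W_i^2
 &\le C\rho_*r_l+Cl_*^{q+1}h\\
 &\le C(\rho_*+h^{1/4})W_l .
\end{align*}
The constants do not depend on $\rho_*$ or $h$. When these two numbers are
small, the right-hand side of \eqref{eq:perron} therefore maps the set of
such sequences into itself and is a contraction in the norm
$\max_l\norm{\zeta_l}/W_l$. Its fixed point satisfies
$\norm{\zeta_l}\le\rho_*+h^{1/2}\le2\rho_*$. Finally,
$\zeta_0\in\Ran\Pi_u\subset\Ran(T-I)$, and \eqref{eq:range} gives the
claim about the initial state.
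\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\rho_*$ as in Proposition~\ref{prop:persistence}, so small that $|g|$
and $\ip w{\phi_2}$ are bounded below by positive constants for
$\norm\zeta\le2\rho_*$. Let $Y^0$ be the matrix \eqref{eq:family} with wave
numbers \eqref{eq:rounding}, $\sigma=1$, $\rho=\rho_0$, and state
$\zeta_0$. For small $h$,
\[
 \delta=\rho_0|z|\le C\mu^{-l_*}\le\exp(-h^{-\alpha}).
\]
The first $n:=Ml_*$ steps are regular and hence rank-admissible, and
$t_n\le Ch^{3/4}\le h^{1/2}$. The iterate $Y^n$ has the form
\eqref{eq:family} with $\rho=\rho_*$ and state $\zeta_{l_*}$. By
\eqref{eq:distance}, $\norm{Y^n-A_*}$ is bounded below independently of
$h$. Since $\norm{A(t_n)-A_*}=\delta$, this proves \eqref{eq:large-error}.

Now let $Y(t)$ solve \eqref{eq:dlra}, and put $E:=Y-A_*$. As long as the
rank is two, skew-adjointness and \eqref{eq:normal} give
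\[
 \tfrac12\tfrac d{dt}\norm E^2=\ip{Q^\perp A_*P^\perp}{FE}\le N\norm E^3 .
\]
Because $N\delta\to0$, it follows that $\norm E\le2\delta$ for $t\le1$.

It remains to exclude a loss of rank. By
Proposition~\ref{prop:desingularized}, the three terms of \eqref{eq:dlra}
are tangent to the family \eqref{eq:family}. Hence
$Y=f_+\psi^\top+f_-w^\top$, with singular values $\norm{f_+}\ge1/2$ and
$\norm{f_-}\ge\norm{Y\phi_2}$. Since $Y\phi_2\in\Ran Q$,
\[
 \tfrac12\tfrac d{dt}\norm{Y\phi_2}^2=\ip{Y\phi_2}{(FY)\phi_2}
 =-\ip{Y\phi_2}{\partial_xf_+}\ip{v\psi}{\phi_2}.
\]
The bound on $E$ gives $\norm{\partial_xf_+}\le2N\delta$ and
$\norm{\psi-\phi}\le C\delta$. Since $v\phi\perp\phi_2$, the quantity
$\norm{Y\phi_2}$ changes at a rate of at most $CN\delta^2$. Initially it
is at least a fixed multiple of $\delta$. For small $h$, the second
singular value therefore stays away from zero on $[0,1]$.
\end{proof}

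\begin{proof}[Proof of Theorem~\ref{thm:sharp}\textup{(b)}]
Take $(J,\nu,\beta)$ from Lemma~\ref{lem:ray}, and let $n_*$ be a common
denominator of the three rational numbers in \eqref{eq:ray}. Let
$n_\Theta$ be the largest multiple of $n_*$ not exceeding
$\kappa^p4^{-p-1}\Theta$. For $\Theta\ge\Theta_0:=4^{p+1}\kappa^{-p}n_*$,
it is at least half of this number. Define the integers
\[
 k_1:=\bigl\lfloor(n_\Theta\kappa^{-p}h^{-p})^{1/(p+1)}\bigr\rfloor,\qquad
 k_j:=jk_1+n_\Theta(\nu_j-j\nu_1),\quad j=0,2,3 .
\]
Then $k_1\le N/4$, and $k_1\to\infty$ as $h\to0$. Hence
$0<k_0<\dots<k_3\le N$ for small $h$. With
$\lambda:=\kappa h(k_1-n_\Theta\nu_1)$, we have
\[
 \omega_j=j\lambda+\kappa hn_\Theta\nu_j,\qquad\lambda\to0,\qquad
 \lambda^{p+1}/h\to\kappa n_\Theta .
\]
Thus \eqref{eq:detuning} holds with a vector that tends to $\nu$.

Run the limit step from $J_0=J$, $\tau_0=0$. Put
\[
 \widetilde J_n:=J_n-\lambda^p\int_0^{\tau_n}
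 \bigl(V(J_n,\tau)-\av V(J_n)\bigr)\,d\tau .
\]
The integral is periodic in $\tau_n$. As long as $J_n$ stays in a compact
subset of $\mathcal D$, \eqref{eq:slow} therefore gives
$\widetilde J_n=J_n+O(\lambda^p)$ and
\[
 \widetilde J_{n+1}=\widetilde J_n
 +\lambda^p(\tau_{n+1}-\tau_n)\bigl(\av V(\widetilde J_n)+O(\lambda)\bigr).
\]
This is a consistent one-step approximation, in the time $\lambda^p\tau$,
of the flow of $\av V$. For the limiting vector $\nu$, the solution through
$J$ is $e^{\beta\lambda^p\tau}J$. For $n\le1/h$, the time
$\lambda^p\tau_n\le\lambda^{p+1}n$ remains bounded as $h\to0$. Gronwall's
inequality shows that the steps remain regular and that
\[
 \max_{n\le1/h}\bigl|J_n-e^{\beta\lambda^p\tau_n}J\bigr|\to0 .
\]
On the ray through $J$, $\cos\theta$ has a positive lower bound that does
not depend on $\Theta$. For $n=\lfloor1/h\rfloor$ and small $h$, it follows
that $\lambda^p\tau_n$ is at least a fixed multiple of $n_\Theta$. Hence
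the values $z^n$ and $z^0$ of $z$ at steps $n$ and $0$ satisfy
$|z^n|/|z^0|\ge\exp(c\,\Theta)$.

Finally, fix $h$ and start the actual method from \eqref{eq:family} with
this initial state, $\sigma=1$, and $\rho\to0^+$. The finitely many steps
depend continuously on $\rho$, so \eqref{eq:distance} gives
$\mathcal A_2(h,N)\ge|z^n|/|z^0|$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:variants}]
(i) The collision term adds $h\mathcal Cy$ and $h\mathcal C\Psi$ to
\eqref{eq:L}, and the corresponding projected terms to the S equations. In
a K substep it rescales $\sigma$ and adds
$h(\ip{\mathcal Cw}w-\ip{\mathcal C\psi}\psi)g$ to $\dot g$. Hence
$\mathcal R$ changes by $O(h)$ in $C^1$, and the bounds on $\mathcal N_i$
in Proposition~\ref{prop:persistence} remain valid. The exact solution
satisfies $\norm{A(t)-A_*}\le e^{t\norm{\mathcal C}}\delta$.

(ii) On sines and cosines, the central difference acts like $\partial_x$
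with $k$ replaced by $\sin(k\Delta x)/\Delta x$. For
$0\le k\Delta x\le\pi/2$, these values come within distance one of every
point of $[0,\Lambda_0/h]$. We can therefore again achieve
$|\omega-\omega^*|\le2h$, and the rest of the argument is unchanged.

(iii) A Runge--Kutta step for a linear equation in \eqref{eq:substeps} is
the same Runge--Kutta step for the corresponding equation in
Proposition~\ref{prop:desingularized}. For $\rho=0$, the S and L equations
have constant right-hand sides and are solved exactly. The K substeps have
error $O(\lambda^{p+2})$, which is absorbed in \eqref{eq:slow}. The proofs
of Propositions~\ref{prop:block} and \ref{prop:persistence} then apply as
written.

(iv) Carry out the rank-two construction among functions that are even in
the second velocity component. These form the $L^2$ space of a half ball
or half sphere, to which our results apply. Choose orthonormal functions
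$\psi_1,\dots,\psi_{r-2}$ that are even in $v$ and odd in the second
component, and add
\[
 X_2:=\delta^2\sum_{i=1}^{r-2}\cos\bigl((k_0+i)x\bigr)\,\psi_i^\top
\]
to $Y^0$. In both constructions, $k_0+r<k_1$ for small $h$. The spatial
factors of the two summands lie in orthogonal $\partial_x$-invariant
subspaces, and their velocity factors lie in orthogonal $v$-invariant
subspaces. Each substep therefore acts on the two summands separately.
Since $FX_2$ is odd in $x$ and in $v$, while the factors of $X_2$ are even,
$X_2$ does not move. The rank-$r$ iterates are thus $Y^n+X_2$. The added
term has norm $O(\delta^2)$, so both lower bounds persist.
\end{proof}

\section{The matching upper bounds}
\label{sec:upper}

Let $\Lambda:=hN\le1$ and $d_n:=\norm{Y^n-A_*}$. All constants in this
section are absolute. We consider one step and write $d:=d_n$,
$E^0:=Y^n-A_*$, and $E:=X-A_*$. Since $FA_*=0$, the deviation $E$ solves
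the linear equations \eqref{eq:substeps}, whose operators have norm at
most $N$. Together with \eqref{eq:normal}, this gives
\begin{equation}\label{eq:basic}
 E=E^0+O(\Lambda d),\qquad\norm{Q^\perp\one}=O(d),\qquad
 \norm{P_i^\perp\phi}=O(d)
\end{equation}
throughout the step. If $d=0$, nothing moves, so we assume $d>0$.

\begin{lemma}[Arbitrary rank]
\label{lem:upper-general}
For both methods, $d_{n+1}\le(1+C\Lambda^2+C\Lambda d_n)d_n$.
\end{lemma}

\begin{proof}
By \eqref{eq:basic}, a Lie step maps $E^0$ to
\[
 E^0+h\bigl(FE^0-Q^\perp(FE^0)P_0^\perp\bigr)+O(\Lambda^2d).
\]
We have $\ip{E^0}{FE^0}=0$ and
$Q^\perp E^0P_0^\perp=-Q^\perp A_*P_0^\perp=O(d^2)$. The squared norm thus
changes by $O(\Lambda^2d^2+\Lambda d^3)$. For a Strang step, cut $L$ in the
middle and apply the same argument to each half. The second half uses $Q$
and $P_1$, and its starting value is fixed by $Q$.
\end{proof}

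For the Strang method, the $O(\Lambda^2)$ contributions of the two halves
need not cancel, because $P_1$ can be far from $P_0$. This is the effect
exploited in \cite{Zhang2026}. At rank two, we bound the uncancelled part
by the increment of a bounded function. Let $Q_*:=\one\one^\top$ and
$P_*:=\phi\phi^\top$, and note that $Q_*F=0$. Define
\begin{equation}\label{eq:potential}
\begin{gathered}
 Z(E):=Q_*^\perp EP_*^\perp,\qquad B(E):=\tfrac h2(FE)P_*^\perp,\\
 \Phi(E):=\frac{\ip{B(E)}{Z(E)}}{(\norm{Z(E)}^2+\Lambda^2\norm E^2)^{1/2}},
\end{gathered}
\end{equation}
and $\Phi_n:=\Phi(Y^n-A_*)$. Then $|\Phi_n|\le\Lambda d_n$.

\begin{lemma}[Strang method at rank two]
\label{lem:upper-strang}
There are absolute constants $\Lambda_1,C_1,C>0$ such that, if $p=r=2$,
$\Lambda\le\Lambda_1$, and $d_n\le\Lambda^2$, then
\[
 d_{n+1}-d_n\le C_1\Lambda(\Phi_{n+1}-\Phi_n)+C\Lambda^3d_n .
\]
\end{lemma}

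\begin{proof}
Choose unit vectors $u\in\Ran Q$ with $u\perp\one$ and $w_i\in\Ran P_i$
with $w_i\perp\phi$. By \eqref{eq:basic},
\begin{equation}\label{eq:projectors}
 Q=Q_*+uu^\top+O(d),\qquad P_i=P_*+w_iw_i^\top+O(d).
\end{equation}
Let $E^a$, $E^m$, $E^b$, and $E^1$ be the deviations after $K_1$, in the
middle of $L$, before $K_2$, and after $K_2$. Put $Z^a:=Z(E^a)$, and
similarly for the other superscripts, and set
\[
 B:=B(E^0),\qquad c_i:=(I-w_iw_i^\top)B^\top u,\qquad i=0,1 .
\]
Thus $\norm{c_i}\le\norm B\le\Lambda d$.

\emph{The change of the norm.} In a K substep,
$\frac12\frac d{dt}\norm E^2=\ip{A_*P_i^\perp}{FE}=0$, because $Q_*F=0$. In
the S and L substeps, $QFE=uu^\top FE+O(Nd^2)$. Since
$\ip u{\partial_xu}=0$, adding a matrix $uy^\top$ to $E$ does not change
$u^\top FE$. With $q:=(FE^a)^\top u$, we therefore have
$QFE=uq^\top+O(Nd^2)$ in these three substeps. Hence
\begin{equation}\label{eq:middle}
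 E^m=E^a+\tfrac h2u(P_0^\perp q)^\top+O(\Lambda d^2)
 =E^b-\tfrac h2u(P_1^\perp q)^\top+O(\Lambda d^2).
\end{equation}
The first increment is orthogonal to $A_*$ because $u\perp\one$, and to
$A_*+E^a$ because $P_0$ fixes this matrix. It is thus orthogonal to $E^a$.
Likewise, the second is orthogonal to $E^b$. Since
$\frac h2P_i^\perp q=c_i+O(\Lambda^2d)$ and $d\le\Lambda^2$, we obtain
\begin{equation}\label{eq:norm-change}
 d_{n+1}^2-d_n^2=\norm{c_0}^2-\norm{c_1}^2+O(\Lambda^3d^2).
\end{equation}

\emph{The rotation of the velocity factor.} A state fixed by $P_i$
satisfies $Q_*^\perp EP_i^\perp=0$, and a state fixed by $Q$ satisfies
$Q^\perp EP_*^\perp=0$. By \eqref{eq:projectors}, there are scalars
$\gamma_0,\gamma_1$ such that, up to errors $O(d^2)=O(\Lambda^2d)$,
\begin{equation}\label{eq:Z-form}
 Z^0=Z^0w_0w_0^\top,\quad Z^a=\gamma_0uw_0^\top,\quad
 Z^b=\gamma_1uw_1^\top,\quad Z^1=Z^1w_1w_1^\top .
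\end{equation}
Equation \eqref{eq:middle} gives
$\gamma_1w_1=\gamma_0w_0+c_0+c_1+O(\Lambda^2d)$. Applying
$I-w_1w_1^\top$ yields
\[
 |\gamma_0|\,\norm{w_0w_0^\top-w_1w_1^\top}_{\mathrm{op}}
 \le\norm{c_0}+\norm{c_1}+C\Lambda^2d .
\]
Put $f(Z):=(\norm Z^2+\Lambda^2d^2)^{1/2}$ and $f_0:=f(Z^0)$. Then
$\Lambda d\le f_0\le|\gamma_0|+C\Lambda d$. Moreover, $\norm{c_0-c_1}$ is
bounded both by $\Lambda d\,\norm{w_0w_0^\top-w_1w_1^\top}_{\mathrm{op}}$
and by $\norm{c_0}+\norm{c_1}$. It follows that
\[
 f_0\norm{c_0-c_1}\le C\Lambda d\,(\norm{c_0}+\norm{c_1}+\Lambda^2d).
\]
Since $d_{n+1}-d_n\le(d_{n+1}^2-d_n^2)/(2d)$, equation
\eqref{eq:norm-change} now gives
\begin{equation}\label{eq:gain}
 d_{n+1}-d_n\le C\Lambda\,\frac{\norm{c_0}^2+\norm{c_1}^2}{f_0}
 +C\Lambda^3d .
\end{equation}

\emph{The increment of $\Phi$.} Put $\varphi(Z):=\ip BZ/f(Z)$. This
function has a bounded Lipschitz constant, because $\norm B\le\Lambda d$.
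Over the step, $B(E)$ and $\Lambda\norm E$ change by $O(\Lambda^2d)$. For
small $\Lambda_1$, this implies
\[
 \Phi_{n+1}-\Phi_n=\varphi(Z^1)-\varphi(Z^0)+O(\Lambda^2d).
\]
Let $\pi_i$ be the orthogonal projector
$Z\mapsto Z-(I-uu^\top)Z(I-w_iw_i^\top)$, and put
\[
 B_i:=\pi_iB=Bw_iw_i^\top+uc_i^\top,\qquad
 Z_i(t):=Z^iw_iw_i^\top+tB_i .
\]
By \eqref{eq:basic} and \eqref{eq:projectors}, the K substep with projector
$P_i$ adds $Bw_iw_i^\top+O(\Lambda^2d)$ to $Z(E)$. Together with
\eqref{eq:middle} and \eqref{eq:Z-form}, this shows that, up to
$O(\Lambda^2d)$,
\[
 Z_0(0)=Z^0,\qquad Z_0(1)=Z^m=Z_1(-1),\qquad Z_1(0)=Z^1 .
\]
The line $Z_i(t)$ lies in $\Ran\pi_i$, so $\ip B{Z_i}=\ip{B_i}{Z_i}$ and
\[
 \frac d{dt}\varphi(Z_i(t))
 =\frac{\norm{B_i}^2f(Z_i)^2-\ip{B_i}{Z_i}^2}{f(Z_i)^3}.
\]
The numerator does not depend on $t$. At $t=0$, we have
$|\ip{B_i}{Z_i}|\le\norm{Bw_i}f(Z_i)$ and
$\norm{B_i}^2=\norm{Bw_i}^2+\norm{c_i}^2$, so the numerator is at least
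$\norm{c_i}^2f(Z_i(0))^2$. For $|t|\le1$, we have
$Z_i(t)=Z^0+O(\Lambda d)$, so $f(Z_i(t))$ is comparable to $f_0$.
Integration over the two segments gives
\[
 \Phi_{n+1}-\Phi_n\ge\frac{\norm{c_0}^2+\norm{c_1}^2}{Cf_0}-C\Lambda^2d .
\]
Inserting this into \eqref{eq:gain} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}\textup{(a)} and of the final assertion]
Fix $h$ and $N$. The substeps of one step have total duration $3h$, so
$d_n\le e^{3N}d_0$ for $t_n\le1$. In the limit in \eqref{eq:amplification}
we may therefore assume that $d_n\le\Lambda^2$ for all these $n$.
Lemma~\ref{lem:upper-general} then gives
\[
 d_n\le\exp(C\Lambda^2n)\,d_0\le\exp(ChN^2)\,d_0 .
\]
For the Strang method at rank two, decrease $\Lambda_1$ so that
$C_1\Lambda_1^2\le1/2$. If $\Lambda\ge\Lambda_1$, then
$hN^2\le h^2N^3/\Lambda_1$, and the bound just proved suffices. Otherwise
we sum Lemma~\ref{lem:upper-strang} and use $|\Phi_n|\le\Lambda d_n$ to get
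\[
 d_n\le d_0+\tfrac12(d_n+d_0)+C\Lambda^3\sum_{i<n}d_i .
\]
The discrete Gronwall inequality gives $d_n\le3\exp(Ch^2N^3)d_0$. This
proves (a).

Finally, consider a sequence with $h\to0$. If $h^pN^{p+1}$ is bounded,
then $hN\to0$, and (a) applies to all but finitely many terms. For the
remaining terms, $\mathcal A_2\le e^{3N}$. If $h^pN^{p+1}$ is unbounded,
then (b), applied with arbitrarily large $\Theta$, shows that
$\mathcal A_2$ is unbounded.
\end{proof}

\end{document}
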